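\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Proximal ADMM for Residual Network Training:\\ A Short Proof of Convergence and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
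\maketitle

\begin{abstract}
Xu, Li, and Xing showed that their two- and three-splitting proximal alternating direction methods of multipliers (ADMM) for residual networks converge to KKT points, at an R-linear or R-sublinear rate determined by the Kurdyka-\L ojasiewicz (KL) exponent. We give one short proof for both algorithms. The augmented Lagrangian value plus a multiple of the squared last step decreases by a multiple of that same squared step. A single integral inequality then yields convergence, the rate of the iterates, and the rate of the function values. We use no regularized Lagrangian on an enlarged space and no abstract convergence theorem. The only result quoted is the \L ojasiewicz gradient inequality. In the three-splitting case, the proof also removes the lower bound and the monotonicity imposed on the proximal parameters.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{residual} network \cite{He2016} adds the input of each hidden layer to its output. Given data $\X\in\mathbb{R}^{d\times n}$ and labels $\Y\in\mathbb{R}^{q\times n}$, an $N$-layer network computes $\V_0=\X$, $\V_i=\V_{i-1}+\sigma_i(\W_i\V_{i-1})$ for $1\le i<N$, and $\V_N=\W_N\V_{N-1}$. To train it layer by layer, Xu, Li, and Xing \cite{XLX} treat the $\V_i$ as variables and penalize the residuals
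\[
\R_i:=\V_{i-1}+\sigma_i(\U_i)-\V_i,\qquad 1\le i<N.
\]
In their \emph{two-splitting} relaxation, $\U_i$ is only an abbreviation for $\W_i\V_{i-1}$, and we set $I:=\emptyset$. In their \emph{three-splitting} relaxation, $\U_i$ is a further variable, and we set $I:=\{1,\ldots,N-1\}$. With $\U_N:=\V_N$, $J:=I\cup\{N\}$, and $\lambda,\mu>0$, both relaxations read
\begin{align}
\min~&\cF:=\frac12\|\V_N-\Y\|^2+\frac\lambda2\sum_{i=1}^N\|\W_i\|^2+\frac\mu2\sum_{i=1}^{N-1}\|\R_i\|^2\nonumber\\
\text{s.t.}~&\bC_i:=\W_i\V_{i-1}-\U_i=\mathbf{0},\quad i\in J.\label{model}
\end{align}
The main result of \cite{XLX}, stated there as Theorems 1--4, gives convergence and rates for the proximal ADMM algorithms, called RADMMs, applied to these two models.

Its proof follows the standard route for nonconvex proximal ADMM, which is long for three reasons.
\begin{enumerate}
\item The three-splitting Lagrangian is regularized on a space that also contains the previous iterate. Descent and gradient estimates are proved for the new function, and the conclusions are then transferred back.
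\item The decrease from iterate $k$ is measured by the step \emph{leaving} it, whereas its gradient is bounded by the step \emph{entering} it. Because of this mismatch, finite length needs a two-step recursion, and the rates need implicit recursions with case distinctions. This work is imported from three theorems \cite{ABS,AB,XBX}.
\item The dual ascent is charged to the proximal term. The proximal parameters must then lie between the roots of a quadratic, and are also required to be monotone.
\end{enumerate}
We keep the classical principle of combining descent with the \L ojasiewicz inequality, and remove these three steps.
\begin{enumerate}
\item For both algorithms we use only the numbers $E_k=\cL(\Psi^k)+\frac34s_k^2$. Here $\cL$ is the augmented Lagrangian, and $s_k$ is a weighted length of the whole primal-dual step entering the iterate $\Psi^k$.
\item The coefficient $\frac34$ is larger than monotonicity requires. The surplus gives $E_k-E_{k+1}\ge\frac12s_k^2$, with the same $s_k$ that bounds $\nabla\cL(\Psi^k)$. Convergence and both rates are then the cases $p=1,2$ of inequality (\ref{key}).
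\item We charge the dual ascent to the curvature of the penalty term, so the three-splitting proximal parameters need only an upper bound.
\end{enumerate}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} states the algorithms and the results. Section \ref{sec:compare} checks that these contain the results of \cite{XLX}, and Section \ref{sec:concl} concludes. The whole proof is in Appendices \ref{app:descent}--\ref{app:lemma}.

\section{Related Work}\label{sec:related}
\subsection{Nonconvex ADMM}
Li and Pong \cite{LP15}, Hong et al. \cite{HLR}, and Wang et al. \cite{WYZ} bounded dual steps by primal steps through an optimality condition, and absorbed them using a large penalty. We use their device. Gao et al. \cite{GGC} extended it to multiaffine constraints. The analyses closest to \cite{XLX} are those of Zeng et al. \cite{Zeng} for feedforward networks, and of Bo\c{t} and Nguyen \cite{BN} and Yashtini \cite{Yashtini} for linear constraints. All three work with a regularized Lagrangian.

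\subsection{Convergence via the \L ojasiewicz Inequality}
Bounding length by an integral over function values is \L ojasiewicz's argument for gradient flows. Absil et al. \cite{AMA} adapted it to descent methods, and Schneider and Uschmajew \cite{SU} gave rates in that setting. Our covering of the cluster set is the uniformization argument of Bolte et al. \cite{BST}.

The idea of adding a kinetic term while applying the gradient inequality only to the potential comes from Haraux and Jendoubi \cite{HJ}; see also B\'egout et al. \cite{BBJ}. Li and Pong \cite{LP18} proved a related calculus rule for KL exponents. Recently, Li and Zhang \cite[Proposition 4.2]{LZ} combined descent of a Lyapunov function with the KL inequality of the underlying energy for a Davis--Yin scheme. Lemma \ref{lem} below is a discrete form of these ideas. Our contribution is the choice of $s_k$ and $E_k$ that brings both RADMMs directly into this elementary setting.

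\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $[m]=\{1,\ldots,m\}$ and $t_+=\max\{t,0\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, and $\|\cdot\|_{\max}$ is the largest absolute entry. Scalar functions act on matrices entrywise. A superscript $k$ denotes the value at iterate $k$, and $\Delta\B^k:=\B^k-\B^{k-1}$. The matrix $\V_0=\X$ is never updated.

\subsection{Optimization and Variational Analysis}
\begin{definition}[\cite{LP18}]\label{def:KL}
A $C^1$ function $f$ has KL exponent $\theta\in(0,1)$ at $\bar\z$ if, for some $c>0$ and all $\z$ near $\bar\z$,
\[
(f(\z)-f(\bar\z))_+^\theta\le c\|\nabla f(\z)\|.
\]
\end{definition}
\begin{fact}[\L ojasiewicz \cite{Loj}]\label{fact}
A real analytic function on $\mathbb{R}^m$ has, at each point, some KL exponent in $[\frac12,1)$.
\end{fact}
As in \cite{XLX}, every $\sigma_i$ is real analytic with $|\sigma_i|\le\psi_0$, $|\sigma_i'|\le\psi_1$, and $|\sigma_i''|\le\psi_2$. The sizes $N,d,q,n$ are arbitrary.

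\section{Two- and Three-Splitting RADMMs}\label{sec:main}
\subsection{Proximal RADMMs}
Let $\Psi$ collect the variables of (\ref{model}) and the multipliers $\Lam_i$, $i\in J$. For penalties $\beta_i>0$, the augmented Lagrangian is
\[
\cL(\Psi):=\cF+\sum_{i\in J}\Big(\langle\Lam_i,\bC_i\rangle+\frac{\beta_i}2\|\bC_i\|^2\Big).
\]
It is real analytic. Since $\nabla_{\Lam_i}\cL=\bC_i$, its critical points are exactly the KKT points of (\ref{model}).

Both algorithms start from arbitrary weights, the corresponding forward pass, and zero multipliers. One sweep visits the primal blocks in the following order:

\noindent$\bullet$ two-splitting: $\W_N,\ldots,\W_1,\V_1,\ldots,\V_N$;

\noindent$\bullet$ three-splitting: $\W_N,\ldots,\W_1$, $\U_1,\V_1,\ldots,\U_{N-1},\V_{N-1}$, $\V_N$.

\noindent With the other blocks at their latest values, block $\B$ becomes
\begin{equation}\label{primal}
\B^{k+1}\in\argmin_{\B}\Big\{\cL+\frac{\alpha_\B^k}2\|\B-\B^k\|^2\Big\},
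\end{equation}
where $\alpha_\B^k$ is listed in Table \ref{tab}. The sweep ends with
\begin{equation}\label{dual}
\Lam_i^{k+1}=\Lam_i^k+\beta_i\bC_i^{k+1},\qquad i\in J.
\end{equation}
These are the proximal updates of \cite[Tables I and II]{XLX}, where the quadratic subproblems are solved in closed form. An unspecified norm bound in one of those updates is discussed in Section \ref{sec:compare}.

\begin{table}[t]
\caption{Proximal parameters and weights, with $\gamma:=\frac{1+\beta_N}{4}-\frac1{2\beta_N}$.}\label{tab}
\centering\renewcommand\arraystretch{1.25}
\begin{tabular}{l|l|c|c}
\hline
Algorithm & Block $\B$ & $\alpha_\B^k$ & $w_\B$\\\hline
Two-splitting & $\W_i$, $i\in[N-1]$ & $\omega_i^k$ & $\underline\omega_i/2$\\
 & $\V_i$, $i\in[N-2]$ & $\nu_i^k$ & $\underline\nu_i/2$\\
 & $\W_N$ & $0$ & $\lambda/2$\\
 & $\V_{N-1}$ & $0$ & $\mu/2$\\\hline
Three-splitting & $\W_i$, $i\in[N]$ & $0$ & $\lambda/2$\\
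 & $\V_i$, $i\in[N-1]$ & $0$ & $\mu/2$\\
 & $\U_i$, $i\in[N-1]$ & $\omega_i^k$ & $\beta_i/4$\\
 & $\Lam_i$, $i\in[N-1]$ & -- & $1/\beta_i$\\\hline
Both & $\V_N$ & $0$ & $\gamma$\\
 & $\Lam_N$ & -- & $\gamma$\\\hline
\end{tabular}
\end{table}

\subsection{Convergence (Rate) of RADMMs}
\begin{assumption}[Two-splitting]\label{as2}
$\beta_N>1$, and for all $i,k$,
\[
0<\underline\omega_i\le\omega_i^k\le\overline\omega_i,\qquad 0<\underline\nu_i\le\nu_i^k\le\overline\nu_i.
\]
\end{assumption}
\begin{assumption}[Three-splitting]\label{as3}
$\beta_N>1$, and for each $i\in I$ there is $a_i\ge0$ such that, with $M_i:=\mu(\psi_1^2+(\psi_0+a_i)\psi_2)$,

\noindent{\rm(a)} $\beta_i\ge64M_i$, and $0\le\omega_i^k\le\beta_i/32$ for all $k\ge0$;

\noindent{\rm(b)} $\A_i^k:=\V_{i-1}^k-\V_i^{k-1}$ has $\|\A_i^k\|_{\max}\le a_i$ for all $k\ge1$.
\end{assumption}
From now on, $\{\Psi^k\}$ is generated by either algorithm under its assumption. The weights $w_\B$ in Table \ref{tab} are then positive. Summing over all primal and dual blocks, define for $k\ge1$
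\[
s_k:=\Big(\sum_\B w_\B\|\Delta\B^k\|^2\Big)^{1/2},\qquad E_k:=\cL(\Psi^k)+\frac34s_k^2.
\]
\begin{proposition}[Proof in Appendix \ref{app:descent}]\label{p:descent}
$E_{k+1}\le E_k-\frac12s_k^2$ for all $k\ge1$.
\end{proposition}
\begin{proposition}[Proof in Appendix \ref{app:bound}]\label{p:bound}
$\{\Psi^k\}$ is bounded, and $\|\nabla\cL(\Psi^k)\|\le bs_k$ for some $b>0$ and all $k\ge1$.
\end{proposition}
\begin{lemma}[Proof in Appendix \ref{app:lemma}]\label{lem}
Let $f$ be real analytic on $\mathbb{R}^m$ and let $\{\z^k\}$ be bounded. Let $s_k$ be the length of $\z^k-\z^{k-1}$ in a fixed norm, and put $E_k=f(\z^k)+\frac34s_k^2$. Suppose that, for some $b>0$ and all large $k$,
\[
E_{k+1}\le E_k-\tfrac12s_k^2,\qquad\|\nabla f(\z^k)\|\le bs_k.
\]
Then $\z^k$ converges to a critical point $\z^*$. If $f$ has KL exponent $\theta\in[\frac12,1)$ at $\z^*$, then
\[
|f(\z^k)-f(\z^*)|=\cO(r_k),\qquad\|\z^k-\z^*\|=\cO(r_k^{1-\theta}),
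\]
where $r_k=\zeta^k$ with some $\zeta\in(0,1)$ if $\theta=\frac12$, and $r_k=k^{-1/(2\theta-1)}$ otherwise.
\end{lemma}
By the two propositions, Lemma \ref{lem} applies to $f=\cL$ and $\z^k=\Psi^k$. This proves the main results for both algorithms.
\begin{theorem}[Convergence]\label{t:conv}
The sequence $\Psi^k$ converges to a KKT point $\Psi^*$ of (\ref{model}), and $\cL(\Psi^k)\to\cL(\Psi^*)$.
\end{theorem}
\begin{theorem}[Convergence Rate]\label{t:rate}
Suppose that $\cL$ has KL exponent $\theta$ at $\Psi^*$.

\noindent\emph{1. (R-linear)} For $\theta=\frac12$, there is $\eta\in(0,1)$ with

$\bullet$ $\|\Psi^k-\Psi^*\|=\cO(\eta^k)$,

$\bullet$ $|\cL(\Psi^k)-\cL(\Psi^*)|=\cO(\eta^k)$.

\noindent\emph{2. (R-sublinear)} For $\theta\in(\frac12,1)$,

$\bullet$ $\|\Psi^k-\Psi^*\|=\cO(k^{-\frac{1-\theta}{2\theta-1}})$,

$\bullet$ $|\cL(\Psi^k)-\cL(\Psi^*)|=\cO(k^{-\frac1{2\theta-1}})$.
\end{theorem}

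\section{Connections with the Original Statements}\label{sec:compare}
The parallel algorithms of \cite{XLX} perform the same updates on the same inputs as the serial ones. They generate the same sequences, so it suffices to compare the serial statements.

\subsection{Two-Splitting RADMM}
Assumption \ref{as2} is that of \cite{XLX}, so Theorems \ref{t:conv} and \ref{t:rate} give \cite[Theorems 1 and 2]{XLX}. One detail needs comment. The hidden-layer $\W_i$ subproblem is printed there with a constraint $\|\W_i\|\le\varkappa$, where $\varkappa$ is not specified and does not occur in the model or the proofs. It must be understood as inactive, since the KKT claim is false for small $\varkappa$. Our proof applies unchanged whenever the constraint is eventually inactive, and this holds for all $\varkappa$ above an explicit threshold. Appendix \ref{app:extra} verifies these claims.

\subsection{Three-Splitting RADMM}
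\subsubsection{Parameters}
In \cite{XLX} it is assumed that $\|\V_i^k\|\le\overline{\mathcal V}_i$ for $0\le i<N$. This gives Assumption \ref{as3}(b) with $a_i=\overline{\mathcal V}_{i-1}+\overline{\mathcal V}_i$. With this $a_i$ and $t_i:=\beta_i/4-8M_i$, the parameter conditions there imply $\beta_N>1$, $\beta_i>32(1+\sqrt2)M_i\ge64M_i$, and
\[
0<\omega_i^k<\frac{t_i+\sqrt{t_i^2-128M_i^2}}{16}\le\frac{\beta_i}{32}.
\]
Hence Assumption \ref{as3} holds.

\subsubsection{KL exponent}
The exponent in \cite[Theorem 4]{XLX} is that of a regularization $\cL_R(\Psi,\widetilde\U,\widetilde\V)$ at $(\Psi^*,\U^*,\V^*)$. This function is $\cL$ plus positive multiples of $\|\U_i-\widetilde\U_i\|^2$ and $\|\V_i-\widetilde\V_i\|^2$, $i\in I$. Where $\widetilde\U=\U$ and $\widetilde\V=\V$, we have $\cL_R=\cL$ and $\nabla\cL_R=(\nabla\cL,\mathbf0)$. Thus every such exponent is also a KL exponent of $\cL$ at $\Psi^*$, and our theorems give \cite[Theorems 3 and 4]{XLX}.

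\subsubsection{The bound on the iterates}
Like the hypothesis it replaces, Assumption \ref{as3}(b) concerns the iterates. As a by-product, which the main proof does not need, it is automatic for large penalties. Put
\begin{equation}\label{rhoK}
\rho:=\max\Big\{\frac1{\beta_N},\frac1{16}\Big\}<1,\qquad K:=\frac{5\beta_N^2\cF^0}{1-\rho}.
\end{equation}
\begin{proposition}[Proof in Appendix \ref{app:extra}]\label{p:auto}
If $\beta_N>1$ and Assumption \ref{as3}(a) holds with $a_i=\psi_0+\sqrt{2K/\mu}$ for all $i\in I$, then so does Assumption \ref{as3}(b).
\end{proposition}

\section{Conclusion}\label{sec:concl}
Both proximal RADMMs satisfy one descent inequality, in which the decrease is measured by the step that also bounds the gradient. Convergence and rates then follow from the \L ojasiewicz inequality for the augmented Lagrangian itself. Like the theorems of \cite{XLX}, our results concern the proximal algorithms and not their linearized variants.

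\section{Appendix}
\subsection{Proof of Proposition \ref{p:descent}}\label{app:descent}
\begin{IEEEproof}
\emph{The multipliers.} For $i\in I$, let
\[
g_i(a,u):=\mu(a+\sigma_i(u))\sigma_i'(u),
\]
the $u$-derivative of $\frac\mu2(a+\sigma_i(u))^2$. Then $|\partial_ag_i|\le\mu\psi_1$ everywhere, and $|\partial_ug_i|\le M_i$ when $|a|\le a_i$. By (\ref{dual}), the optimality conditions of (\ref{primal}) for $\V_N$ and $\U_i$ say that, for $k\ge1$,
\begin{equation}\label{mult}
\begin{aligned}
\Lam_N^k&=\V_N^k-\Y,\\
\Lam_i^k&=g_i(\A_i^k,\U_i^k)+\omega_i^{k-1}\Delta\U_i^k,\quad i\in I.
\end{aligned}
\end{equation}
Fix $k\ge1$ and subtract the second identity at $k$ from the one at $k+1$, passing through $g_i(\A_i^{k+1},\U_i^k)$. Since $\Delta\A_i^{k+1}=\Delta\V_{i-1}^{k+1}-\Delta\V_i^k$ and $M_i+\omega_i^j\le\beta_i/16$ for all $j$,
\begin{align*}
\|\Delta\Lam_i^{k+1}\|\le{}&\frac{\beta_i}{16}\big(\|\Delta\U_i^{k+1}\|+\|\Delta\U_i^k\|\big)\\
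&+\mu\psi_1\big(\|\Delta\V_{i-1}^{k+1}\|+\|\Delta\V_i^k\|\big).
\end{align*}
The Cauchy--Schwarz inequality and $\mu\psi_1^2\le\beta_i/64$ give
\begin{align*}
\frac1{\beta_i}\|\Delta\Lam_i^{k+1}\|^2\le{}&\frac{\beta_i}{64}\big(\|\Delta\U_i^{k+1}\|^2+\|\Delta\U_i^k\|^2\big)\\
&+\frac\mu{16}\big(\|\Delta\V_{i-1}^{k+1}\|^2+\|\Delta\V_i^k\|^2\big).
\end{align*}
Each coefficient on the right is at most $\frac18$ of the weight of its block. Therefore
\begin{equation}\label{Q}
Q:=\sum_{i\in I}\frac1{\beta_i}\|\Delta\Lam_i^{k+1}\|^2\le\frac18\big(s_{k+1}^2+s_k^2\big).
\end{equation}
In the two-splitting case, $Q=0$ and (\ref{Q}) is trivial.

\emph{One sweep.} Every primal update lowers $\cL$ by at least $w_\B\|\Delta\B^{k+1}\|^2$. For the first two rows of Table \ref{tab}, compare the values of (\ref{primal}) at $\B^{k+1}$ and $\B^k$. For the other rows, use that an $m$-strongly convex subproblem lowers $\cL$ by at least $\frac m2\|\Delta\B^{k+1}\|^2$. We may take $m=\lambda$ for $\W_i$, $m=\mu$ for a hidden $\V_i$, $m=\beta_i-M_i\ge\beta_i/2$ for $\U_i$ with $i\in I$, and $m=1+\beta_N$ for $\V_N$.

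The update of $\Lam_i$ raises $\cL$ by $\|\Delta\Lam_i^{k+1}\|^2/\beta_i$. By (\ref{mult}), $\Delta\Lam_N^{k+1}=\Delta\V_N^{k+1}$. As $\frac{1+\beta_N}2-\frac1{\beta_N}=2\gamma$, the updates of $\V_N$ and $\Lam_N$ together lower $\cL$ by at least $\gamma\|\Delta\V_N^{k+1}\|^2+\gamma\|\Delta\Lam_N^{k+1}\|^2$. Adding all the changes and using (\ref{Q}),
\[
\cL^{k+1}-\cL^k\le-(s_{k+1}^2-Q)+Q\le-\tfrac34s_{k+1}^2+\tfrac14s_k^2.
\]
This is $E_{k+1}\le E_k-\frac12s_k^2$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{p:bound}}\label{app:bound}
\begin{IEEEproof}
\emph{Boundedness.} Completing squares gives $\cL\ge\cF-\cH$, where $\cH:=\sum_{i\in J}\|\Lam_i\|^2/(2\beta_i)$. For $i\in I$ we have $\A_i^k+\sigma_i(\U_i^k)=\R_i^k+\Delta\V_i^k$. Squaring (\ref{mult}) as above therefore gives
\[
\frac1{\beta_i}\|\Lam_i^k\|^2\le\frac\mu{16}\big(\|\R_i^k\|^2+\|\Delta\V_i^k\|^2\big)+\frac{\beta_i}{64}\|\Delta\U_i^k\|^2.
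\]
Together with $\Lam_N^k=\V_N^k-\Y$, and with $\rho<1$ from (\ref{rhoK}), this yields
\begin{equation}\label{coercive}
\cH^k\le\rho\cF^k+\tfrac14s_k^2,\qquad E_k\ge(1-\rho)\cF^k+\tfrac12s_k^2.
\end{equation}
Since $E_k\le E_1$, the sequences $\cF^k$, $s_k$, and $\cH^k$ are bounded. Hence so are all $\W_i^k$, $\R_i^k$, $\Lam_i^k$, and $\V_N^k$. The identity $\V_i=\V_{i-1}+\sigma_i(\U_i)-\R_i$ and $|\sigma_i|\le\psi_0$ bound the hidden $\V_i^k$ in turn. Finally, $\U_i^k=\W_i^k\V_{i-1}^k-\Delta\Lam_i^k/\beta_i$ is bounded for $i\in I$.

\emph{The gradient.} By (\ref{dual}), $\nabla_{\Lam_i}\cL(\Psi^k)=\Delta\Lam_i^k/\beta_i$. For a primal block $\B$, let $\Phi$ be the point reached just after $\B^k$ is computed, so that $\nabla_\B\cL(\Phi)=-\alpha_\B^{k-1}\Delta\B^k$. Each block of $\Phi$ comes from $\Psi^{k-1}$ or $\Psi^k$. Thus $\|\Phi-\Psi^k\|\le\|\Delta\Psi^k\|$, and all these points lie in one ball, on which $\nabla\cL$ has a Lipschitz constant $\ell$. Consequently
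\[
\|\nabla_\B\cL(\Psi^k)\|\le(\ell+\alpha_\B^{k-1})\|\Delta\Psi^k\|.
\]
The proximal parameters are bounded and $\|\Delta\Psi^k\|\le s_k/\sqrt{\min_\B w_\B}$, so the claim follows.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}
\begin{IEEEproof}
Throughout, $k$ is large. The sequence $E_k$ is bounded below, so it decreases to a limit $f^*$. Put $e_k:=E_k-f^*$. Then $s_k^2\le2e_k\to0$, and
\begin{equation}\label{gap}
|f(\z^k)-f^*|=\big|e_k-\tfrac34s_k^2\big|\le e_k.
\end{equation}
If some $e_k$ vanishes, then $\z^k$ is eventually constant and critical. So assume $e_k>0$.

The cluster set of $\{\z^k\}$ is compact, and $f=f^*$ on it. Cover it by finitely many open neighborhoods given by Fact \ref{fact} at its points. Their union eventually contains $\z^k$, and eventually $|f(\z^k)-f^*|\le1$. With the largest of their exponents $\theta$ and constants $c$, we get
\begin{equation}\label{KLseq}
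(f(\z^k)-f^*)_+^\theta\le c\|\nabla f(\z^k)\|.
\end{equation}
Since $t\mapsto t^\theta$ is subadditive, $2\theta\ge1$, and $s_k\le1$,
\[
e_k^\theta\le(f(\z^k)-f^*)_+^\theta+s_k^{2\theta}\le Cs_k,\qquad C:=bc+1.
\]
Hence there is $k_0$ such that, for $k\ge k_0$ and $p=1,2$,
\begin{equation}\label{key}
\int_{e_{k+1}}^{e_k}\frac{dt}{t^{p\theta}}\ \ge\ \frac{e_k-e_{k+1}}{e_k^{p\theta}}\ \ge\ \frac{s_k^{2-p}}{2C^p}.
\end{equation}

Summing (\ref{key}) with $p=1$ gives
\begin{equation}\label{length}
\sum_{j\ge k}s_j\le\frac{2C}{1-\theta}\,e_k^{1-\theta}.
\end{equation}
So $\z^k$ converges to some $\z^*$, with $f(\z^*)=f^*$ and $\nabla f(\z^*)=\mathbf0$.

Now let $\theta\in[\frac12,1)$ be any KL exponent at $\z^*$. Since $\z^k\to\z^*$, inequality (\ref{KLseq}) holds for this $\theta$, and therefore so do (\ref{key}) and (\ref{length}), with new $C$ and $k_0$. Summing (\ref{key}) with $p=2$ gives
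\[
\int_{e_k}^{e_{k_0}}\frac{dt}{t^{2\theta}}\ge\frac{k-k_0}{2C^2}.
\]
The integral equals $\log(e_{k_0}/e_k)$ if $\theta=\frac12$, and is at most $e_k^{1-2\theta}/(2\theta-1)$ otherwise. In both cases $e_k=\cO(r_k)$. The two rates follow from (\ref{gap}) and (\ref{length}).
\end{IEEEproof}

\subsection{Complements to Section \ref{sec:compare}}\label{app:extra}
Theorems \ref{t:conv} and \ref{t:rate} are now proved. The two complements below use the estimate
\begin{equation}\label{E1}
E_1\le5\beta_N^2\cF^0=(1-\rho)K.
\end{equation}
To see it, note that the first sweep starts at $\cL^0=\cF^0$ with zero multipliers, and $\Lam_i^1=\beta_i\bC_i^1$. So its primal part ends at the value $\cF^1+\cH^1$, and $\cL^1=\cF^1+3\cH^1$. If $P$ is the primal part of $s_1^2$, the blockwise decreases of Appendix \ref{app:descent} give $\cF^1+\cH^1+P\le\cF^0$. The dual part of $s_1^2$ is at most $2\beta_N^2\cH^1$, because $\gamma\le\beta_N$. Thus $E_1\le\cF^1+P+5\beta_N^2\cH^1$, which gives (\ref{E1}). Assumption \ref{as3}(b) was used only for $k=1$.

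\subsubsection{The radius $\varkappa$}
Impose $\|\W_i\|\le\varkappa$, $i\in[N-1]$, in the two-splitting subproblems. Proposition \ref{p:descent} and boundedness are unaffected, since for these blocks we only compared the new value with the old one. The gradient bound holds at every $k$ where the constraint is inactive, and Lemma \ref{lem} needs it only for large $k$. If $\lambda\varkappa^2>2K$, then the initial weights are feasible, and (\ref{coercive}) and (\ref{E1}) give $\frac\lambda2\|\W_i^k\|^2\le\cF^k\le K$. The constraint is then never active.

For small $\varkappa$, consider the scalar example $N=2$, $\X=\Y=\lambda=\mu=1$, $\sigma_1=\sin$. Every KKT point of (\ref{model}) satisfies
\begin{gather*}
\W_1=-\R_1\cos\W_1,\qquad\V_1=1+\sin\W_1-\R_1,\\
\R_1=-\V_1/(1+\V_1^2)^2.
\end{gather*}
Along KKT points with $\W_1\to0$, these would give $\R_1\to0$, $\V_1\to1$, and $\R_1\to-\frac14$, a contradiction. So for small $\varkappa$, no KKT point has $|\W_1|\le\varkappa$.

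\subsubsection{Proof of Proposition \ref{p:auto}}
Let $\Phi$ be the point reached just before $\U_i^{k+1}$ is computed. Primal updates do not increase $\cL$ and do not change $\cH$, so
\[
\frac\mu2\|\A_i^{k+1}+\sigma_i(\U_i^k)\|^2\le\cF(\Phi)\le\cL^k+\cH^k.
\]
Thus (b) holds at index $k+1$ whenever $\cL^k+\cH^k\le K$. For $k=0$ this sum is $\cF^0\le K$. Suppose that (b) holds at indices $1,\ldots,k$. The proof of $E_{j+1}\le E_j$ uses (b) only at index $j+1$, so $E_k\le E_1$. The estimates (\ref{coercive}) do not use (b). With (\ref{E1}) they give
\[
\cL^k+\cH^k\le E_k+\rho\cF^k\le\frac{E_k}{1-\rho}\le K,
\]
which completes the induction.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{He2016} K. He, X. Zhang, S. Ren, and J. Sun, ``Deep residual learning for image recognition,'' in \emph{Proc. CVPR}, 2016.
\bibitem{XLX} J. Xu, Y. Li, and W. Xing, ``ADMM algorithms for residual network training: Convergence analysis and parallel implementation,'' arXiv:2310.15334.
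\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol. 137, 2013.
\bibitem{AB} H. Attouch and J. Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol. 116, 2009.
\bibitem{XBX} J. Xu, C. Bao, and W. Xing, ``Convergence rates of training deep neural networks via alternating minimization methods,'' arXiv:2208.14318.
\bibitem{LP15} G. Li and T. K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
\bibitem{HLR} M. Hong, Z.-Q. Luo, and M. Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{WYZ} Y. Wang, W. Yin, and J. Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol. 78, 2019.
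\bibitem{GGC} W. Gao, D. Goldfarb, and F. E. Curtis, ``ADMM for multiaffine constrained optimization,'' arXiv:1802.09592.
\bibitem{Zeng} J. Zeng, S.-B. Lin, Y. Yao, and D.-X. Zhou, ``On ADMM in deep learning: Convergence and saturation-avoidance,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{BN} R. I. Bo\c{t} and D.-K. Nguyen, ``The proximal alternating direction method of multipliers in the nonconvex setting: Convergence analysis and rates,'' \emph{Math. Oper. Res.}, vol. 45, 2020.
\bibitem{Yashtini} M. Yashtini, ``Multi-block nonconvex nonsmooth proximal ADMM: Convergence and rates under Kurdyka-\L ojasiewicz property,'' arXiv:2009.04014.
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, 2005.
\bibitem{SU} R. Schneider and A. Uschmajew, ``Convergence results for projected line-search methods on varieties of low-rank matrices via \L ojasiewicz inequality,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
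\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol. 146, 2014.
\bibitem{HJ} A. Haraux and M. A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{J. Differential Equations}, vol. 144, 1998.
\bibitem{BBJ} P. B\'egout, J. Bolte, and M. A. Jendoubi, ``On damped second-order gradient systems,'' arXiv:1411.8005.
\bibitem{LP18} G. Li and T. K. Pong, ``Calculus of the exponent of Kurdyka-\L ojasiewicz inequality and its applications to linear convergence of first-order methods,'' \emph{Found. Comput. Math.}, vol. 18, 2018.
\bibitem{LZ} J. Li and X. Zhang, ``An efficient splitting method for Gross--Pitaevskii and Kohn--Sham energies with manifold constraints,'' arXiv:2612.32633.
\bibitem{Loj} S. \L ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. Paris: CNRS, 1963, pp. 87--89.
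\end{thebibliography}
\end{document}
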